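# Server Memory Versus Byzantine Influence in Penalty-Gradient Tracking for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a server must remember to limit Byzantine workers when the uploads are lazy or compressed. Without adversaries, one running sum is enough, whereas projected penalty-gradient tracking stores a separate $d$-dimensional state for each of the $Q$ workers. The answer depends on whether the influence of a worker must be bounded in every slot or only on average. For sign-valued states, $m$ bits of memory, and $c$ uploads per state change, the best bound that holds in every slot is $\Theta(1+\ln(Qd/m)/\ln c)$, under mild lower limits on $m$ and $d$. Hence, a constant bound at a constant upload overhead requires $\Omega(Qd)$ bits, even for a nonlinear server facing one Byzantine worker. The error floor of the learning algorithm, however, depends only on the mean-square influence. We propose leased tracking, in which every upload expires at an adaptively chosen slot. It brings the mean-square influence arbitrarily close to one with $\mathcal O(\ln Q)$ stored vectors and a constant overhead, and this number of vectors is order-optimal among linear servers. For smooth and strongly convex losses, leases retain the exact error floor of projected tracking over $K$ slots with $\mathcal O(\ln K)$ stored vectors, for lazy uploads and for every contractive compressor.

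## I. Introduction

Federated learning (FL) trains a model on data that remain with the workers [2]. A common way to relieve the uplink is to send changes only. In lazy aggregation [3], a worker stays silent until its vector has moved, and in EF21 [4], it sends a compressed correction. In both cases, the server adds what it receives to one running sum.

Byzantine workers defeat this design, since small false increments can accumulate without limit. For penalty-based methods [5], [6], Dong [1] recently removed this weakness by keeping the accumulated state of each worker and projecting it onto the penalty-gradient ball. The resulting error floor does not depend on the communication format. The price is that the server stores $Q$ model-sized vectors instead of one.

We ask whether this price is necessary. A server that stores only sums cannot check what a worker claims to have contributed earlier. It can erase false contributions by discarding a sum, but every worker in that sum must then upload again. Memory, uploads, and Byzantine influence are therefore in tension, and we quantify the tradeoff.

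### A. Related Works

*a) Server-side states:* BROADCAST [7], Byz-EF21 and Byz-DASHA-PAGE [8], compressed momentum filtering [9], delayed momentum aggregation [10], and projected tracking [1] all keep one vector per worker. Byz-VR-MARINA [11] uses a common reference vector, but it requires an upload from every worker in every slot and occasional synchronized dense rounds. ClusterFedVARP [12] saves memory by grouping similar workers in the absence of attacks. To the best of our knowledge, the memory needed to bound the influence of lazily uploading workers has not been studied.

*b) Verification with small memory:* Memory checkers detect false answers from an untrusted store by secret fingerprints or cryptographic hashes [13], and their space and query costs are bounded below in [14], [15]. Without secrets, linear space is needed to estimate the norm of a stream [16] or to audit a dynamic set [17]. Revocable proof systems trade the size of a public state against the number of witness updates [18]. These lower bounds concern detecting a falsehood or answering a query about the data. They do not give our results, because our server may accept lies, may poll other workers, and only has to limit the total damage.

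*c) Borrowed techniques:* Our first scheme adapts the logarithmic method of Bentley and Saxe [19]. The second uses leases [20] with a timer that shortens under activity, in the spirit of Trickle [21]. The lower bounds combine geometric time windows, as in the chronogram method [22], with an encoding argument of the kind used for Yao's box problem [23].

### B. Our Contributions

- We determine the optimal per-slot influence up to an absolute constant. The lower bound holds for arbitrary servers and shows that the memory of projected tracking is order-optimal for its per-slot guarantee. A second lower bound covers servers that draw unpredictable coins and may fail with probability $1/4$.
- We propose leased tracking and show that $\Theta(\ln Q/\ln c)$ stored vectors are sufficient, and for linear servers necessary, for a mean-square influence near one. The scheme is deterministic and requires neither an honest majority nor the number of Byzantine workers.
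- We combine leases with the fault-resilient proximal gradient (FRPG) recursions. The error floor of [1] is retained with $\mathcal O(\ln K)$ stored vectors in place of $Q$, at an expected cost of $\mathcal O(\ln^2K)$ additional dense uploads per worker.

**Organization.** Section II describes the problem, and Section III develops the schemes. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Penalty-Based Federated Learning

There are $Q=N+B\ge2$ workers, of which $B$ are Byzantine. With the honest workers indexed by $1,\dots,N$, the objective of [1] is

$$F(w)=f_0(w_0)+\sum_{n=1}^N\{f_n(w_n)+\lambda p_n(w_0-w_n)\}.$$

Its minimizer is $u^*$, and the expected gap at slot $k$ is $D_k:=\mathbb E F(w_k)-F(u^*)$.

**Assumption 1.** Each $f_n$ is $L_n$-smooth and $\delta_n$-strongly convex with $\delta_n>0$. Each $p_n$ is convex with a Lipschitz gradient and $\|\nabla p_n\|^2\le G$. The stochastic gradients are conditionally unbiased with bounded conditional variance.

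Let $\beta_k=2/(k+2)$, $\alpha_{0,k}=\delta_0(k+2)^2/14+3L_0/2$, and $\alpha_{n,k}=3\delta_n(k+2)^2/14+L_n$ for $n\ge1$. From deterministic initial points, FRPG computes

$$
\begin{aligned}
u_{n,k}&=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1},\qquad w_{n,k}=u_{n,k}-\eta_{n,k}/\alpha_{n,k},\\
v_{n,k}&=v_{n,k-1}-\frac{\delta_n(v_{n,k-1}-u_{n,k})+\eta_{n,k}+\mathbf 1_{\{n=0\}}S_k}{\delta_n+\alpha_{n,k}\beta_k}.
\end{aligned}\tag{1}
$$

Here $\eta_{0,k}=\nabla f_0(u_{0,k})$. For $n\ge1$, $\eta_{n,k}$ is the stochastic gradient of $f_n$ at $u_{n,k}$ minus the penalty gradient $g_{n,k}=\lambda\nabla p_n(w_{0,k}-w_{n,k})$, so that $w_{n,k}$ is obtained by a proximal step. The vector $S_k$ is the server's estimate of $\sum_{n\le N}g_{n,k}$.

**Lemma 1** ([1, Lemma 2 and Appendix C]). Suppose Assumption 1 holds. Let each $S_k$ have a finite second moment and depend arbitrarily on the history through slot $k$, and let $\Delta_k:=S_k-\sum_{n\le N}g_{n,k}$. For a constant $C$ independent of $K$,

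$$
(K+2)^2\Big[\frac{D_K}4+\sum_{n=0}^N\frac{\delta_n}{28}\mathbb E\|v_{n,K}-u_n^*\|^2\Big]
\le CK+\sum_{k=1}^K\Big(C+\frac{k+2}{2\delta_0}\Big)\mathbb E\|\Delta_k\|^2.\tag{2}
$$

This is the telescoped inequality of [1], with $\|S_k\|$ bounded by $\|\Delta_k\|+N\lambda\sqrt G$. With projected states, it yields the floor $\limsup_KD_K\le\lambda^2B^2G/\delta_0$.

### B. Tracking Task and Threat Model

We isolate the task that the projected states perform. Worker $n$ holds a state $h_{n,k}$ in the unit ball of $\mathbb R^d$, with $h_{n,0}=0$. The state may change only in a slot in which the worker announces an *event*. In the lazy algorithm of [1], the state is the last uploaded penalty gradient divided by $\lambda\sqrt G$.

In each slot, the server learns who has an event, polls workers adaptively, and outputs $Y_k$. Each polled worker counts as one *upload*, whatever the length of its message. An honest worker answers from the request and its own past states; it does not store data on behalf of others. Byzantine workers collude, are computationally unbounded, and see the entire past, including the server's memory and coins.

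The error is $\mathrm{err}_k:=\|Y_k-\sum_{n\text{ honest}}h_{n,k}\|$. We use three measures.

- The *pathwise influence* is at most $\rho$ if $\mathrm{err}_k\le\rho B$ in every slot of every run, for every $B\ge0$.
- The *mean-square influence* is at most $\rho$ if $\sum_{k\le K}\mathrm{err}_k^2\le\rho^2B^2K$ for every $K$, every run, and every $B\ge0$.
- The *overhead* is at most $c$ if attack-free runs with $E$ events use at most $cE+o(E)$ uploads in expectation, uniformly over the runs. Slots without any event are skipped for this measure.

A *register* stores one vector of $\mathbb R^d$. Projected tracking has $Q$ registers, overhead one, and pathwise influence one. No server has influence below one: if two workers hold opposite unit vectors, either may be the Byzantine one.

To count bits, we draw the states from $\Sigma:=\{\pm1/\sqrt d\}^d$. An *$m$-bit server* carries at most $m$ bits from one slot to the next. The record of who had an event in each slot, the past coins, and the working space within a slot are all free.

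For a *linear server*, the polls and all coefficients are determined by the record of events. Each upload is a prescribed linear combination of the worker's past states, and any vector that is such a combination of points of the unit ball is accepted unchanged. The new registers are linear combinations of the old registers and the uploads, and $Y_k$ is a linear combination of the registers.

## III. Tracking with Shared Registers

### A. Ladder Tracking

Fix integers $M,L\ge1$ and $R\ge2$ with $MR^L\ge Q$. Each worker stands on a rung in $\{0,\dots,L\}$, initially $L$. Each rung $j\ge1$ has one shared register, and rung $0$ has $M$ private registers. The output is the sum of all registers.

To *deposit* on rung $j$, a worker uploads its state minus its current deposits on the higher rungs. The server clips the upload to norm $1$ if $j=L$ and to norm $2$ otherwise. It adds the result to the shared register, or overwrites the worker's private register if $j=0$. Events are processed one at a time:

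1. The worker with the event steps down one rung, unless it is on rung $0$, and deposits there.
2. If the number of workers below some rung $j\ge1$ has reached $MR^{j-1}$, the server *rebuilds* rung $j$. It clears the registers of rungs $0,\dots,j$, and all workers on those rungs move to rung $j$ and deposit there.

### B. Leased Tracking

In the second scheme, every upload has an expiry slot. Uploads with the same expiry share a register, which is deleted in that slot. The server can thus remove an old contribution without knowing what it was.

Fix an integer $R\ge2$, a cap $T\in\{1,R,R^2,\dots\}\cup\{\infty\}$, and a nonincreasing sequence $\epsilon_k\in(0,1]$ for $k\ge0$. We describe one worker and drop its index.

In slot $k$, the worker declares an activity $a_k\in[0,1]$. Its total activity and its credit are

$$
V_k=V_{k-1}+a_k,\qquad C_k=e^{-a_k}C_{k-1}+\epsilon_k,\qquad V_0=0,\quad C_0=\epsilon_0.\tag{3}
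$$

Its period $T_k$ is the largest power of $R$ not exceeding $\max\{1,\min\{C_k,T\}\}$. Quiet workers therefore earn long leases, and active workers receive short ones.

Set $\mathrm{ex}(0)=\infty$, and let $\pi(k)$ be the latest slot $s<k$ with $\mathrm{ex}(s)>k$. The expiry and the radius of the upload in slot $k$ are

$$
\mathrm{ex}(k)=\min\big\{\mathrm{ex}(\pi(k)),\ T_k(\lfloor k/T_k\rfloor+1)\big\},\qquad
r_k=\begin{cases}1,&\pi(k)=0,\\4\min\{1,V_k-V_{\pi(k)}\},&\pi(k)>0.\end{cases}\tag{4}
$$

Slot $k$ is a *renewal* if $k=1$ or $\mathrm{ex}(k-1)=k$. In every other slot, $\pi(k)=k-1$.

**Algorithm 1 (Leased tracking, slot $k$).**

1. The server deletes the register labeled $k$.
2. Each worker with an event or a renewal uploads $a_k$ and $y_k=h_k-h_{\pi(k)}$. Silence is read as $a_k=0$ and $y_k=0$.
3. For each worker, the server evaluates (3) and (4), clips $y_k$ to norm $r_k$, and adds it to the register labeled $\mathrm{ex}(k)$.
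4. The server outputs the sum $Y_k$ of its registers.

Outside renewals, $y_k$ is the ordinary increment, so a compressed message stays compressed. To accommodate compression, we slightly relax the unit-ball condition and require of an honest worker only that

$$
\|h_k\|\le2,\qquad\|h_k-h_{k-1}\|\le4a_k,\qquad\|h_k\|\le1\ \text{ in renewals}.\tag{5}
$$

### C. Leased FRPG

The server runs (1) with $S_k=\lambda\sqrt G\,Y_k$. Each honest worker sets $\bar g_k=g_k/(\lambda\sqrt G)$ and $z_k=\bar g_k-h_{k-1}$, and forms $h_k'=h_{k-1}+\mathcal C_k(z_k)$. The map $\mathcal C_k$ is one of the two formats of [1]:

- a contractive compressor, for which $\mathbb E\|\mathcal C_k(z_k)-z_k\|^2\le(1-\gamma)\|z_k\|^2$ given the history, with $\gamma\in(0,1]$;
- the lazy rule, which returns $z_k$ if $\|z_k\|^2>\tau_k:=\tau_0/((k+2)\ln(k+2))$ and zero otherwise.

If slot $k$ is a renewal or $\|h_k'-\bar g_k\|>1$, the worker performs a *reset*, i.e., it sets $h_k=\bar g_k$ and uploads a dense vector. Otherwise, it sets $h_k=h_k'$. It declares $a_k=\|h_k-h_{k-1}\|/4$, so that (5) holds.

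## IV. Memory and Convergence Analysis

### A. Preliminary Results

**Lemma 2** (Ladder). Ladder tracking uses $M+L$ registers, has overhead at most $R+1$, and has pathwise influence at most $2L+1$.

**Lemma 3** (Leases). Let $\mathcal E_K:=\sum_{k=0}^{K-1}\epsilon_k$. Through slot $K$, Algorithm 1 has the following properties.

1. It holds at most $1+\log_R\min\{T,K+1\}$ registers at a time.
2. An honest worker satisfying (5) contributes exactly $h_k$ to $Y_k$.
3. Whatever a worker sends, its contribution to $Y_k$ has norm at most $\rho_k$, where $\rho_k\ge1$ and
$$\sum_{k=1}^K(\rho_k^2-1)\le350\,\mathcal E_K.\tag{6}$$
4. A worker has at most $1+K/T+5R\,(V_K+\ln(K+1))/\epsilon_K$ renewals.

The renewals of a worker are determined by its own declarations alone. For each register, the server also keeps $\mathcal O(1)$ scalars per worker, and each worker keeps at most one of its own past states.

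### B. Main Results

In Theorems 1 and 2, $c\ge1$ is an integer and

$$d\ge4\log_2Q,\qquad m\ge Q+d\log_2(Q+1).\tag{7}$$

The second condition grants the server one bit per worker and room for one sum. A smaller server inherits the bound at the smallest admissible $m$.

**Theorem 1.** Suppose (7) holds. If an $m$-bit server with overhead $c$ guarantees $\mathrm{err}_k\le\rho$ in every run with one Byzantine worker, then

$$\rho\ge\frac{\ln(Qd/m)}{32\ln(2^{14}c)}-\frac18.\tag{8}$$

The Byzantine worker lies once on each of logarithmically many time scales. Each lie is hidden among quiet workers that the server cannot afford to poll, and the lies are aligned so that they add up.

**Corollary 1** (Optimal pathwise influence). There is an absolute constant $C_\star$ such that, for integers $c\ge3$, $d\ge4\log_2Q$, and $Q+C_\star d\ln^2Q\le m\le Qd$, the smallest pathwise influence of an $m$-bit server with overhead $c$ is

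$$\Theta\Big(1+\frac{\ln(Qd/m)}{\ln c}\Big).$$

At a constant overhead, a constant pathwise influence thus needs $\Omega(Qd)$ bits, as in projected tracking. The next result shows that unpredictable coins and occasional failures do not make small servers safe either.

**Theorem 2.** Suppose (7) holds, and let $\ell=\lceil\log_2Q\rceil$. Suppose an $m$-bit server with overhead $c$ satisfies $\Pr(\mathrm{err}_k>\rho)\le1/4$ for every fixed slot, every fixed sequence of events and honest states, and every attack by one worker that cannot see future coins. Then

$$\rho\ge\frac{\ln Q}{4\ln(2^{24}c\,\ell^4m/d)}-5.$$

For a constant $c$ and a polylogarithmic $m/d$, this bound is $\Omega(\ln Q/\ln\ln Q)$.

These lower bounds concern the worst slot, whereas (2) involves only a weighted sum of squared errors. For such sums, far less memory is needed.

**Theorem 3** (Mean-square influence).

(a) For every integer $R\ge2$ and every $\epsilon\in(0,1]$, there is a linear server with $\lceil\log_RQ\rceil+1$ registers, overhead $2+5R/\epsilon$, and mean-square influence $\sqrt{1+350\epsilon}$.

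(b) In every dimension, a linear server with overhead $c\ge1$ and mean-square influence $\rho\ge1$ has at least
$$\frac12\Big\lfloor\frac{\ln(Q/2)}{\ln\lceil128c\rho^2\rceil}\Big\rfloor$$
registers.

Hence, for a fixed $\rho>1$ and every $c$ between a constant $c_0(\rho)$ and $Q$, the optimal number of registers of a linear server is $\Theta(\ln Q/\ln c)$.

**Theorem 4** (Convergence). Under Assumption 1, leased FRPG with either format satisfies, for every fixed $\theta>0$,

$$
D_K\le(1+\theta)\Big(1+\frac{700\,\mathcal E_K}K\Big)\frac{\lambda^2B^2G}{\delta_0}+\mathcal O\Big(\frac1K\Big).\tag{9}
$$

Each honest worker performs at most $K/T+\mathcal O(\ln(K+1)/\epsilon_K)$ resets in expectation. The hidden constants do not depend on $K$ or on the attack.

In particular, take $R=2$, $T=\infty$, and $\epsilon_k=1/\ln(k+3)$. The server then holds at most $1+\log_2(K+1)$ vectors, each honest worker has $\mathcal O(\ln^2K)$ expected resets, and

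$$\limsup_{K\to\infty}D_K\le\lambda^2B^2G/\delta_0.$$

This is the floor of [1], and the attack-free rate remains $\mathcal O(1/K)$. The cap $T=2^{\lceil\log_2Q\rceil}$ gives the same floor with $\lceil\log_2Q\rceil+1$ vectors at every horizon. It adds, on average, at most one dense upload per slot in the whole network.

**Remark 1** (Scope). The lower bounds concern tracking arbitrary states. This includes following the minimizer of a sum of drifting losses $\frac\delta2\|x\|^2-\langle h_{n,k},x\rangle$. They are not lower bounds for minimizing one fixed objective, where synchronized uploads avoid stored states altogether. They also depend on the threat model. If secrets with a small failure probability, or computational assumptions, are acceptable, the server can keep a fingerprint of each state and ask for the old state along with the new one, as in [13].

## V. Concluding Remarks

Per-worker states are necessary in order for a constant per-slot bound on Byzantine influence at a constant overhead, but they are not necessary for the error floor. Leases keep the floor with logarithmically many stored vectors. We have not optimized the constants or run experiments. It remains open whether Theorem 3(b) extends to nonlinear servers, and whether the bound of Theorem 2 can be raised to that of Theorem 1.

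## Appendix A: Proof of Lemma 2

Let $N_j$ be the number of workers below rung $j$. A step from rung $j$ to rung $j-1$ increases only $N_j$, by one. A rebuild of rung $j$ sets $N_1,\dots,N_j$ to zero. Hence, $N_j\le MR^{j-1}$ at all times, and $M$ private registers suffice.

A rebuild of rung $j$ polls at most $MR^j$ workers. It is preceded by $MR^{j-1}$ steps from rung $j$ to rung $j-1$ since $N_j$ was last zero. We charge $R$ uploads to each of those steps. No event is charged twice, so the overhead is at most $R+1$.

A worker returns to a rung only after that register has been cleared. Each rung therefore holds at most one deposit per worker, and a Byzantine worker contributes a vector of norm at most $1+2L$.

For an honest worker, the deposits on the rungs $i\ge j$ sum to one of its past states, for each $j$. Thus, the top deposit is a state and every other deposit is a difference of two states. No honest deposit is clipped, and the deposits sum to the current state. ∎

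## Appendix B: Proof of Lemma 3

Call a slot $s\in\{1,\dots,k\}$ *live* at $k$ if $\mathrm{ex}(s)>k$.

*Part 1.* By (4), the expiry of a live slot is the first multiple of $T_{s'}$ after $s'$, for some $s'\le k$. Since it exceeds $k$, it is also the first multiple of $T_{s'}$ after $k$. There is thus at most one label per period, over all workers. Every period is a power of $R$ not exceeding $\min\{T,K+1\}$, because $C_k\le k+1$.

*Part 2.* The live slots at $k$ are the positive terms of the chain $k,\pi(k),\pi(\pi(k)),\dots$. Indeed, expiries do not decrease along the chain of $k-1$, so its members that survive slot $k$ form a tail, and this tail starts at $\pi(k)$. The claim follows by induction. By (5), no honest upload is clipped, so the live uploads telescope to $h_k$.

*Part 3.* The contribution of a worker has norm at most $\rho_k:=1+4X_k$, where

$$X_k:=\sum_{s\text{ live at }k,\ \pi(s)>0}\min\{1,V_s-V_{\pi(s)}\}.$$

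For $v\in[0,V_K)$, let $\sigma(v)$ be the slot with $V_{\sigma(v)-1}\le v<V_{\sigma(v)}$, and define

$$
\phi(v):=\sum_{0\le s<\sigma(v)}\epsilon_se^{V_s-v},\qquad
J(v):=\{k\in\mathbb Z:\sigma(v)\le k\le\sigma(v)-1+e\phi(v)\}.
$$

Then $|J(v)|\le e\phi(v)$, and termwise integration gives $\int_0^{V_K}\phi\le\mathcal E_K$.

Let $s$ be live at $k\le K$ with $p=\pi(s)>0$, and let $V_p\le v<\min\{V_s,V_p+1\}$. Since $p$ is also live,

$$p<\sigma(v)\le s\le k<\mathrm{ex}(p)\le p+T_p.$$

Thus $T_p>1$, which implies $T_p\le C_p$. By (3), $C_p=\sum_{i\le p}\epsilon_ie^{V_i-V_p}\le e\phi(v)$. Hence, $k\in J(v)$. The intervals of such $v$ are disjoint for different live slots, so

$$X_k\le\int_0^{V_K}\mathbf 1\{k\in J(v)\}\,dv,\qquad\sum_{k\le K}X_k\le e\,\mathcal E_K.$$

If $v'>v$ and $J(v')$ meets $J(v)$, then $\sigma(v')\in J(v)$. Termwise integration gives

$$\int_{v'>v,\ \sigma(v')\in J(v)}\phi(v')\,dv'\le\phi(v)+\sum_{s\in J(v)}\epsilon_s\le(1+e)\phi(v).$$

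Therefore,

$$\sum_{k\le K}X_k^2\le2\iint_{v<v'}|J(v)\cap J(v')|\,dv\,dv'\le2e(1+e)\mathcal E_K.$$

Since $\rho_k^2-1=8X_k+16X_k^2$ and $8e+32e(1+e)<350$, (6) follows.

*Part 4.* A renewal $k\ge2$ is the first multiple of $T_s$ after some $s<k$. At most $K/T$ renewals have $T_s=T$. For the others, $C_s<RT_s$, so $C_k\le C_s+T_s<(R+1)T_s$.

Call a slot $k$ *special* if it is divisible by a power of $R$ larger than $C_k/(R+1)$. These other renewals are special, and so is slot $1$. Consecutive special slots $k<k'\le K$ satisfy $k'-k>\min\{C_k,C_{k'}\}/(R+1)$.

The potential $\Psi_k:=V_k+\ln C_k=\ln\sum_{s\le k}\epsilon_se^{V_s}$ is increasing, and

$$\Psi_{k'}-\Psi_k\ge\ln\Big(1+\frac{\epsilon_K(k'-k)}{C_k}\Big),\qquad\Psi_K-\Psi_0\le V_K+\ln(K+1).$$

If $C_{k'}\ge C_k/2$, the potential grows by at least $\ln(1+\epsilon_K/(2R+2))\ge\epsilon_K/(2R+3)$. Otherwise, its monotonicity gives $V_{k'}-V_k>\ln2>1/2$. The number of special slots is thus at most

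$$1+(2R+3)\frac{V_K+\ln(K+1)}{\epsilon_K}+2V_K,$$

and $2R+5\le5R$ completes the proof. ∎

## Appendix C: A Hard Event Pattern

### A. Construction

Fix integers $s,L\ge1$ and $R\ge2$ with $Q':=sR^L\le Q$. Assign $Q'$ workers uniformly at random to the leaves of a complete $R$-ary tree of depth $L$, with $s$ workers per leaf. The workers below a node of depth $j$ form a *block* of size $q_j:=st_j$, where $t_j:=R^{L-j}$.

Number the blocks of depth $j$ from left to right by $i=0,\dots,R^j-1$. Block $i$ is played in the $t_j$ slots that follow slot $t_0+\dots+t_{j-1}+it_j$. Its workers have one event each, $s$ per slot, in the order of their indices. At this event, a worker enters *stage $j$* and draws an independent uniform state from $\Sigma$, called its *stage-$j$ value*. The children of a block are thus played consecutively, starting right after the block ends.

This *pass* has $(L+1)Q'$ events and no idle slot. Concatenate independent passes. By the overhead bound, some pass has at most $2c(L+1)Q'\le4cLQ'$ expected uploads when all workers behave honestly. We work in that pass and call this random run the *reference run*.

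Independently choose a uniform leaf, let $\mathcal D$ be its set of workers, and choose $b$ uniformly from $\mathcal D$. Let $I_L=\{k^*\}$ be the slot in which $\mathcal D$ is played. For $0\le j<L$, define:

- the *window* $I_j$, which starts with the depth-$j$ block of $b$ and ends just before its depth-$(j+1)$ block starts;
- the *crowd* $\mathcal A_j$, consisting of the members of that depth-$j$ block that are still in stage $j$ at the end of $I_j$;
- the set $\mathcal P_j$ of members of $\mathcal A_j$ that have an event or are polled in $I_{j+1}\cup\dots\cup I_L$.

These objects depend on $b$ only through its leaf, and $\mathcal D\subseteq\mathcal P_j$.

**Lemma 4.** The following hold.

(a) $\Pr(|\mathcal A_j|\le yq_j)\le y$ for $y\ge0$.

(b) $\sum_{j<L}\mathbb E|\mathcal P_j|/q_j\le20cL/R$.

(c) Given the position of the leaf and the run through $I_j$, the set $\mathcal D$ is a uniform $s$-subset of $\mathcal A_j$.

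*Proof.* The crowd consists of the child block that contains $b$ and all later children. Hence, $|\mathcal A_j|/q_j$ is uniform on $\{1/R,\dots,1\}$, which proves (a).

Since $|I_l|\le2t_l$, the windows after $I_j$ span at most $4t_{j+1}$ slots. At most four child blocks are played in this period, so at most $4q_{j+1}$ crowd members have an event. Every other member of $\mathcal P_j$ is polled while in stage $j$. Let $U_j$ count the uploads of stage-$j$ workers in the pass. Each of them lies in the relevant period for at most four of the $R^{j+1}$ equally likely depth-$(j+1)$ blocks of $b$. Thus,

$$\frac{\mathbb E|\mathcal P_j|}{q_j}\le\frac4R\Big(1+\frac{\mathbb EU_j}{Q'}\Big),$$

and $\sum_j\mathbb EU_j\le4cLQ'$ gives (b).

Every block started by the end of $I_j$ contains all or none of $\mathcal A_j$. Permuting the crowd members among their places in the tree therefore leaves the run through $I_j$ unchanged, which proves (c). ∎

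### B. Splicing Runs

Fix the reference run, including its coins, and let $x^j\in\Sigma^{\mathcal A_j}$ be the stage-$j$ values of the crowd. They are drawn during $I_j$.

For $x\in\Sigma^{\mathcal A_j}$, consider the honest run in which $x$ replaces $x^j$. Its *label* $\Lambda_j(x)$ consists of the memory at the end of $I_j$, the set of workers polled during $I_j$, and $\sum_{n\in\mathcal A_j}x_n$. By (7), there are at most $2^m2^Q(Q+1)^d\le2^{2m}$ labels.

**Lemma 5.** For each $j<L$, let $\tilde x^j$ have the same label as $x^j$ and agree with $x^j$ on $\mathcal P_j\setminus\{b\}$. Give each $n\in\mathcal A_j\setminus\{b\}$ the stage-$j$ value $\tilde x_n^j$, and leave all other honest values unchanged. During $I_j$, let $b$ answer according to its reference history, with only its stage-$j$ value replaced by $\tilde x_b^j$. Before $I_0$ and in $I_L$, let it answer as in the reference run.

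Then $Y_{k^*}$ is the same as in the reference run, while $\sum_{n\ne b}h_{n,k^*}$ changes by

$$-\sum_{j<L}(\tilde x_b^j-x_b^j).\tag{10}$$

*Proof.* Suppose that $I_j$ starts with the reference memory, as $I_0$ does. The honest run that defines $\Lambda_j(\tilde x^j)$ polls the same workers during $I_j$ as the reference run. An honest worker altered at a stage $i<j$ lies outside $\mathcal P_i$, so it is not among them. Alterations at later stages have not yet occurred.

The spliced run therefore receives the same answers during $I_j$ as that honest run, and it ends $I_j$ with the reference memory. By induction and the same reasoning, the server acts in $I_L$ exactly as in the reference run.

An honest worker altered at stage $j$ has no further event through $k^*$. Since the label fixes the sum over $\mathcal A_j$, the alterations at stage $j$ add up to $x_b^j-\tilde x_b^j$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

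### A. Proof of Theorem 1

Let $g=\lceil12m/d\rceil\le13m/d$. If $g>Q$, the right-hand side of (8) is negative. Otherwise, set

$$s=\lceil100g\ln(eQ/g)\rceil,\qquad R=2^{14}c,\qquad L=\lfloor\log_R(Q/s)\rfloor.$$

Since $\ln(ey)\le2\sqrt y$, we have $Q/s\ge\sqrt{Q/g}/202\ge\sqrt{Qd/m}/729$. Hence, $L\ge\frac12\log_R(Qd/m)-2$. It suffices to prove $\rho\ge L/16$ when $L\ge1$.

*Step 1: Few values are pinned down by the label.* Fix $j$. For $\mathcal G\subset\mathcal A_j$ and $n\in\mathcal A_j\setminus\mathcal G$, define

$$Z(n|\mathcal G):=\{x_n:\ \Lambda_j(x)=\Lambda_j(x^j),\ x=x^j\text{ outside }\mathcal G\cup\{n\}\}.$$

Say that $\mathcal G$ *covers* $n$ if $|Z(n|\mathcal G)|\ge2^{d/2}$. A *chain* is a sequence of distinct crowd members, none of which is covered by the set of its predecessors.

Condition on the leaf, the assignments, the coins, and all values other than $x^j$. Then $\Lambda_j$ is fixed and $x^j$ is uniform.

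Suppose that $x^j$ admits a chain $n_1,\dots,n_g$. We can specify $x^j$ by its label, the chain, its entries outside the chain, and then the entries of $n_g,\dots,n_1$ in that order. When $n_i$ is reached, the set $Z(n_i|\{n_1,\dots,n_{i-1}\})$ is already determined, so fewer than $2^{d/2}$ choices remain. By (7), a chain of length $g$ therefore exists with probability at most

$$2^{2m}Q^g2^{-gd/2}\le2^{2m-gd/4}\le2^{-m}\le1/8.$$

*Step 2: Unpolled workers usually cover $b$.* Let $\mathcal U(\mathcal G)$ be the set of members of $\mathcal A_j\setminus\mathcal G$ that $\mathcal G$ does not cover. These sets are determined by the position of the leaf and the run through $I_j$.

If $|\mathcal U(\mathcal G)|\le|\mathcal A_j|/8$, then Lemma 4(c) and Hoeffding's inequality for sampling without replacement [24] bound the conditional probability of $|\mathcal D\cap\mathcal U(\mathcal G)|>s/4$ by $e^{-s/32}$. There are at most $(eQ/g)^g$ sets with $|\mathcal G|<g$, and $(eQ/g)^ge^{-s/32}\le e^{-2.125}<1/8$.

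Consider the following four conditions:

1. $|\mathcal A_j|>q_j/8$;
2. $|\mathcal P_j|\le q_j/64$;
3. no chain has length $g$;
4. every $\mathcal G$ with $|\mathcal G|<g$ and $|\mathcal U(\mathcal G)|\le|\mathcal A_j|/8$ satisfies $|\mathcal D\cap\mathcal U(\mathcal G)|\le s/4$.

Conditions 1, 3, and 4 each fail with probability at most $1/8$. By Lemma 4(b) and Markov's inequality, the failure probability of condition 2, averaged over $j$, is at most $1280c/R<1/8$.

Suppose all four hold. Let $\mathcal G_j$ be the set of members of a maximal chain inside $\mathcal A_j\setminus\mathcal P_j$, chosen without reference to which member of $\mathcal D$ is $b$. Then $|\mathcal G_j|<g$, and maximality gives $\mathcal U(\mathcal G_j)\subseteq\mathcal P_j$. By conditions 1, 2, and 4, the set $\mathcal G_j$ covers at least three quarters of $\mathcal D$.

Call $j$ *good* if all four conditions hold and $\mathcal G_j$ covers $b$. The expected number of good indices is at least $\frac12\cdot\frac34L$. Fix an outcome with at least $3L/8$ good indices, and write $Z_j=Z(b|\mathcal G_j)$.

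*Step 3: The lies can be aligned.* For good $j$, choose any $z_j\in Z_j$, and let $\tilde x^j$ be a tuple that witnesses this membership. For the other $j$, let $\tilde x^j=x^j$. By Lemma 5, all these choices lead to the same output. By (10) and the error guarantee, all the sums $\sum_{j\text{ good}}z_j$ lie in one ball of radius $\rho$.

Let $u$ be uniform on $\Sigma$. Since $\|u\|=1$ and $\mathbb Eu=0$,

$$\rho\ge\sum_{j\text{ good}}\mathbb E\max_{z\in Z_j}\langle u,z\rangle.$$

Let $\mu$ be the expected Hamming distance from $u$ to $Z_j$. The bounded-differences inequality [25] gives $2^{-d/2}\le\Pr(u\in Z_j)\le e^{-2\mu^2/d}$. The corresponding summand is thus $1-2\mu/d\ge1-\sqrt{\ln2}>1/6$. Hence, $\rho\ge L/16$. ∎

### B. Proof of Corollary 1

The lower bound follows from Theorem 1 and $\rho\ge1$.

For the upper bound, run the ladder with $R=c-1$, $M=\lfloor m/(6d)\rfloor$, and $L=\lceil\log_R(Q/M)\rceil$. Instead of clipping, replace by zero any upload that exceeds its norm limit or has a coordinate outside $\{0,\pm1,\pm2\}/\sqrt d$. Honest uploads are unaffected.

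The private registers take at most $3Md\le m/2$ bits. The shared registers take $\mathcal O(Ld\ln Q)=\mathcal O(d\ln^2Q)$ bits, which is at most $m/2$ for a large $C_\star$. The rungs are determined by the record of events. Lemma 2 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Use Appendix C with $s=\lceil2^{10}\ell^2m/d\rceil$, $R=2^{13}c\ell^2s$, and $L=\lfloor\log_R(Q/s)\rfloor\le\ell$. Then $R\le2^{24}c\ell^4m/d$ and $L\ge\log_RQ-2$. It suffices to prove $\rho\ge L/4-4$ when $L\ge1$.

We use Marton's inequality [26]: a law on $\Sigma$ with entropy $d-D$ bits can be coupled with the uniform law at an expected Hamming distance of at most $\sqrt{dD\ln2/2}$.

*The attack.* First draw the event pattern and $b$. For each $j<L$, independently draw a uniform $(s-1)$-subset $\mathcal G_j$ of $\mathcal A_j\setminus\{b\}$, and put $\mathcal T_j=\mathcal G_j\cup\{b\}$. Call these choices the *plan*. The true honest values are independent and uniform.

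Worker $b$ maintains a virtual honest run, which agrees with the real run before $I_0$, and it always answers according to its current virtual history. During $I_j$, it extends the virtual run with the real coins, the new honest values, and a stage-$j$ value $z_j$ of its own. The value $z_0$ is uniform. We choose each later $z_j$ below, so that it is uniform and independent of the plan and the preceding virtual run.

At the end of $I_j$ with $j<L$, let $\tilde x^j$ be the virtual stage-$j$ values of the crowd. Let $\mathcal F_j$ be the set of tuples that have the same label as $\tilde x^j$ and agree with it outside $\mathcal T_j$. The attacker replaces $\tilde x^j$ in the virtual run by a uniform element $x^j$ of $\mathcal F_j$.

Resampling within the cells of a partition preserves the uniform law. Hence, given the plan, the virtual values remain independent, uniform, and independent of the coins.

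*Choice of $z_{j+1}$.* Given the plan and the resampled virtual run, $\tilde x^j$ is uniform on $\mathcal F_j$. The conditional law $\nu_j$ of $z_j=\tilde x_b^j$ is therefore the $b$-th marginal of this uniform law.

The $2^{sd}$ possible tuples on $\mathcal T_j$ fall into at most $2^{2m}$ cells, so $\mathbb E\log_2|\mathcal F_j|\ge sd-2m$. By Lemma 4(c), $b$ is uniform on $\mathcal T_j$ given $\mathcal T_j$ and $\mathcal F_j$. By the subadditivity of entropy, the expected entropy of $\nu_j$ is at least $d-2m/s$.

Draw $z_{j+1}$ from $z_j$ through Marton's coupling of $\nu_j$ with the uniform law. Then $z_{j+1}$ is uniform given the plan and the virtual run, as required, and no future coins are used. By Jensen's inequality, the expected Hamming distance between $z_j$ and $z_{j+1}$ is at most $d\sqrt{m/(sd)}\le d/(32L)$.

*Three likely events.* Take the final virtual run as the reference run.

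First, this run is independent of the sets $\mathcal G_j$, given the pattern and $b$. Hence, $\mathcal G_j$ meets $\mathcal P_j$ with conditional probability at most $s|\mathcal P_j|/|\mathcal A_j|$. By Lemma 4(a) with $y=1/(16L)$ and Lemma 4(b), this happens for some $j$ with probability at most

$$\frac1{16}+16Ls\cdot\frac{20cL}R\le\frac18.$$

Second, the triangle inequality for the Hamming distance gives $\mathbb E\sum_{j<L}(1-\langle z_j,z_0\rangle)\le L/32$. Thus, $\|\sum_{j<L}z_j\|\ge3L/4$ except with probability $1/8$.

Third, the values $x_b^j$ are independent and uniform, so $\mathbb E\|\sum_{j<L}x_b^j\|^2=L$. Thus, $\|\sum_{j<L}x_b^j\|\le\sqrt{8L}$ except with probability $1/8$.

*Conclusion.* The error guarantee applies to the real run. It also applies to the reference run, with $b$ regarded as a Byzantine worker that behaves honestly. Since $3/8+1/4+1/4<1$, there is an outcome in which the three events hold and both errors at $k^*$ are at most $\rho$. For this outcome, Lemma 5 gives $2\rho\ge3L/4-\sqrt{8L}$. Finally, $\sqrt{2L}\le L/8+4$ yields $\rho\ge L/4-4$. ∎

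## Appendix F: Proof of Theorem 3

*Part (a).* Run Algorithm 1 with $\epsilon_k=\epsilon$ and $T=R^{\lceil\log_RQ\rceil}$, and let $a_k$ be the indicator of an event. This server is linear. By Lemma 3, $\mathrm{err}_k^2\le B\sum_{n\text{ Byzantine}}\rho_{n,k}^2$, and (6) gives the influence.

A run with $E$ events has $K\le E$ slots, and the activities of all workers sum to $E$. The number of uploads is thus at most

$$E+\frac{QK}T+\frac{5RE}\epsilon+Q\Big(1+\frac{5R\ln(K+1)}\epsilon\Big)\le\Big(2+\frac{5R}\epsilon\Big)E+o(E).$$

*Part (b).* Let $R=\lceil128c\rho^2\rceil$ and $L=\lfloor\log_R(Q/2)\rfloor$, and assume $L\ge1$. Form disjoint classes of $R^j$ workers for $j=1,\dots,L$. In each slot, one worker of each class has an event, in cyclic order. Each value of a class-$j$ worker is then current for $R^j$ slots.

For a value $v$ and $t\le k$, let $\Gamma_v(t,k)$ be the coefficient with which $v$ enters $Y_k$ through the uploads of slots at most $t$. These uploads act only through the $M$ registers at the end of slot $t$. For a fixed $t$, all the sequences $\Gamma_v(t,\cdot)$ therefore lie in one space of dimension at most $M$. Moreover, the output is exact when $B=0$. Hence, $\Gamma_v(t,k)=1$ if $v$ is current at $t$ and its owner has no event or upload in $(t,k]$.

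Let a class-$j$ worker $n$ attack as follows. For each of its values $v$, it independently draws a uniform sign and a uniform slot $t_v$ among those in which $v$ is current. In its uploads, it uses a fixed unit vector with that sign in place of $v$ through slot $t_v$, and zero afterwards. Every such upload is accepted. Averaging the mean-square guarantee over the signs removes the cross terms, and averaging over the $t_v$ gives

$$\sum_t\sum_{k=t}^K\Gamma_{v(n,t)}(t,k)^2\le\rho^2R^jK,\tag{11}$$

where $v(n,t)$ is the value of $n$ that is current at $t$.

Choose $t$ uniformly from $\{R^L,\dots,K-R^{L+1}\}$, and choose a uniform worker $n_j$ from each class. Define $\psi_j(i)=\Gamma_{v(n_j,t)}(t,t+i)$ for $0\le i\le R^{L+1}$, and let $H_j=R^j/(16c)$.

For a large $K$, (11) gives $\mathbb E\|\psi_j\|^2\le2\rho^2R^j$. Thus, $\|\psi_j\|^2>8\rho^2R^j$ with probability at most $1/4$.

There are at most $(1+c+o(1))LK$ events and uploads in total. The probability that $n_j$ has one in $(t,t+H_j]$, averaged over $j$, is therefore at most $(1+c+o(1))/(16c)\le1/4$.

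For some outcome, at least $L/2$ classes avoid both failures. For each of them, the first index $i_j$ with $\psi_j(i_j)\ne1$ exists and satisfies

$$H_j<i_j\le8\rho^2R^j\le H_{j+1}.$$

The sequences $\psi_j(i)-\psi_j(i-1)$ thus have distinct first nonzero positions. The corresponding $\psi_j$ are linearly independent, so $M\ge L/2$. ∎

## Appendix G: Proof of Theorem 4

By Lemma 3, $\Delta_k=\lambda\sqrt G\,(Y_k^{\rm B}+E_k)$, where $Y_k^{\rm B}$ is the Byzantine contribution and $E_k=\sum_{n\le N}(h_{n,k}-\bar g_{n,k})$. The reset rule gives $\|E_k\|\le N$. Since $\rho_{n,k}\ge1$, (6) gives, on every sample path,

$$
\sum_{k\le K}\|Y_k^{\rm B}\|^2\le351B^2K,\qquad
\sum_{k\le K}(k+2)\|Y_k^{\rm B}\|^2\le B^2\Big[\frac{K^2+5K}2+350(K+2)\mathcal E_K\Big].\tag{12}
$$

*Stability and drift.* Lemma 1 applies, and the right-hand side of (2) is $\mathcal O(K^2)$. By strong convexity, $w_{n,k}$, $v_{n,k}$, and $u_{n,k}$ have uniformly bounded second moments. By Assumption 1, so does $\eta_{n,k}$. As in [1], the identity

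$$w_{n,k}-w_{n,k-1}=\beta_k(v_{n,k-1}-w_{n,k-1})-\eta_{n,k}/\alpha_{n,k}$$

and the Lipschitz continuity of $\nabla p_n$ give $\mathbb E\|\bar g_{n,k}-\bar g_{n,k-1}\|^2=\mathcal O(k^{-2})$.

*Tracking.* Fix an honest worker, and let $\zeta_k=\mathbb E\|h_k'-\bar g_k\|^2$. A reset can only reduce the tracking error, so $\mathbb E\|h_k-\bar g_k\|^2\le\zeta_k$.

For a contractive compressor, Young's inequality gives the recurrence of [4],

$$\zeta_k\le(1-\gamma/2)\zeta_{k-1}+\mathcal O(k^{-2}),$$

and hence $\zeta_k=\mathcal O(k^{-2})$. By Markov's inequality, the expected number of resets outside renewals is at most $\sum_k\zeta_k=\mathcal O(1)$. By the triangle inequality, $\mathbb Ea_k=\mathcal O(1/k)$.

For the lazy rule, $\|h_k'-\bar g_k\|^2\le\tau_k$ on every sample path. A reset outside a renewal can thus occur only in the finitely many slots with $\tau_k>1$. The states are successive samples of $\bar g_k$, so $4V_K\le1+\sum_{k=2}^K\|\bar g_k-\bar g_{k-1}\|$.

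In both cases, $\mathbb E\|E_k\|^2=\mathcal O(1/k)$ and $\mathbb EV_K=\mathcal O(\ln(K+1))$. Part 4 of Lemma 3 gives the number of resets.

*Objective gap.* Substitute

$$\|\Delta_k\|^2\le\lambda^2G\big[(1+\theta)\|Y_k^{\rm B}\|^2+(1+1/\theta)\|E_k\|^2\big]$$

into (2), and apply (12). This gives

$$\frac{(K+2)^2}4D_K\le\frac{(1+\theta)\lambda^2B^2G}{2\delta_0}\Big[\frac{K^2+5K}2+350(K+2)\mathcal E_K\Big]+\mathcal O(K),$$

which proves (9). ∎

## References

[1] Y. Dong, "Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning," arXiv:2611.22929, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.

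[4] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," in *Proc. NeurIPS*, 2021.

[5] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," in *Proc. AAAI*, 2019.

[6] Y. Dong, G. B. Giannakis, T. Chen, J. Cheng, M. J. Hossain, and V. C. M. Leung, "Communication-efficient robust federated learning over heterogeneous datasets," arXiv:2006.09992, 2020.

[7] H. Zhu and Q. Ling, "Byzantine-robust distributed learning with compression," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 9, 2023.

[8] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," in *Proc. AISTATS*, 2024.

[9] C. Liu, Y. Li, Y. Yi, and K. H. Johansson, "Byzantine-robust and communication-efficient distributed learning via compressed momentum filtering," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 37, 2026.

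[10] K. Otsuka, Y. Takezawa, and M. Yamada, "Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation," arXiv:2509.02970, 2025.

[11] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines: Better rates, weaker assumptions and communication compression as a cherry on the top," in *Proc. ICLR*, 2023.

[12] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *Proc. UAI*, 2022.

[13] M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor, "Checking the correctness of memories," *Algorithmica*, vol. 12, 1994.

[14] M. Naor and G. N. Rothblum, "The complexity of online memory checking," *J. ACM*, vol. 56, 2009.

[15] E. Boyle, I. Komargodski, and N. Vafa, "Memory checking requires logarithmic overhead," in *Proc. STOC*, 2024.

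[16] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," arXiv:2204.09136, 2022.

[17] F. Alpay and L. Sarioglu, "Split tallies: A discrete certificate calculus for auditing dynamic ordered sets in constant memory," arXiv:2606.13272, 2026.

[18] M. Christ and J. Bonneau, "Limits on revocable proof systems, with implications for stateless blockchains," in *Proc. Financial Cryptography*, 2023.

[19] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[20] C. Gray and D. Cheriton, "Leases: An efficient fault-tolerant mechanism for distributed file cache consistency," in *Proc. SOSP*, 1989.

[21] P. Levis, N. Patel, D. Culler, and S. Shenker, "Trickle: A self-regulating algorithm for code propagation and maintenance in wireless sensor networks," in *Proc. NSDI*, 2004.

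[22] M. Fredman and M. Saks, "The cell probe complexity of dynamic data structures," in *Proc. STOC*, 1989.

[23] A. C.-C. Yao, "Coherent functions and program checkers," in *Proc. STOC*, 1990.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[25] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[26] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
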